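\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,tmargin=35mm,bmargin=32mm,lmargin=28mm,rmargin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ai}{\mathcal{A}^{-1}}
\newcommand{\Nb}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddiv}{div}

\title{\textbf{Exactly Sparse Hierarchical Bases for Elliptic Problems with Rough Coefficients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

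\begin{document}
\maketitle

\begin{abstract}
We consider scalar Dirichlet problems with an arbitrary symmetric, bounded and uniformly elliptic coefficient on a Lipschitz domain with a Cartesian mesh. We construct a hierarchical Riesz basis of the energy space whose stiffness matrix has a bounded number of non-zero entries per row and condition number at most three. There are boundedly many basis functions per mesh element, and each is supported in a fixed number of element layers. No entry is discarded: once a fixed number of consecutive levels are merged, the matrix is exactly block tridiagonal. The sparsity and support bounds depend on the ellipticity constants but not on the mesh size. In this basis, the solution operator is approximated from $L^2$ to the energy norm with error $\mathcal O(H)$ by a matrix with $\mathcal O(H^{-d})$ non-zero entries. We also prove that block tridiagonal cannot be improved to block diagonal. For every such coefficient in dimension $d\geq2$, no hierarchical Riesz basis with these locality properties has energy-orthogonal levels. More generally, solving the levels independently leaves an error that does not vanish under refinement, as long as the patch order, the number of functions per element and the condition numbers of the levels stay bounded.
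\end{abstract}

\vspace{1cm}
\noindent\textbf{Keywords:}
Hierarchical basis, exact sparsity, operator-adapted wavelets, scale orthogonality, numerical homogenization, rough coefficients
\\[2ex]
\textbf{AMS subject classifications:}
65N12, 65N15, 65N30, 65T60, 35J15

\section{Introduction}

Let $\Omega\subset\R^d$, $d\geq1$, be a bounded Lipschitz domain that carries a Cartesian mesh. After scaling, $\overline\Omega$ is a finite union of unit cubes with vertices in $\mathbb Z^d$. Given $f\in L^2(\Omega)$, we seek $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:problem}
a(u,v)\coloneqq\int_\Omega(\Ab\nabla u)\cdot\nabla v\dx=(f,v)_{L^2(\Omega)}\qquad\text{for all }v\in H^1_0(\Omega).
\end{equation}
Throughout the paper, the only assumptions on $\Ab\in L^\infty(\Omega,\R^{d\times d})$ are symmetry and
\begin{equation}\label{eq:ellipticity}
\alpha\|\eta\|_2^2\leq(\Ab(x)\eta)\cdot\eta\leq\beta\|\eta\|_2^2\qquad\text{for almost all }x\in\Omega\text{ and all }\eta\in\R^d,
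\end{equation}
where $0<\alpha\leq\beta<\infty$. We write $u=\Ai f$. The energy norm is denoted by $\|\cdot\|_a$, and by $\|\cdot\|_{a,S}$ if the integral is restricted to a set $S$.

Let $\T_\ell$ be the mesh of closed dyadic cubes of side length $H_\ell=2^{-\ell}$ in $\overline\Omega$, and let $N_\ell=\#\T_\ell$. The responses to piecewise constant sources,
\begin{equation}\label{eq:ideal}
\mathcal V_\ell\coloneqq\Ai\,\mathbb Q^0(\T_\ell),
\end{equation}
approximate $u$ with energy error $\mathcal O(H_\ell)$ however rough $\Ab$ is, but they have global support. The Localized Orthogonal Decomposition (LOD) \cite{MaP14,KPY18,AHP21} replaces them by functions on patches of $m$ element layers, with an error that is exponentially small in $m$. Its super-localized variant \cite{HaP23} aims at the rate $\exp(-cm^{d/(d-1)})$, and the corresponding local estimate has recently been proved for interior patches \cite{HMP26}. In both methods, the error estimates require $m$ to grow with the accuracy. Ye \cite{Ye26} showed that a single-level construction with fixed supports, fixed local dimension and only local knowledge of $\Ab$ cannot converge uniformly in the coefficient.

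A hierarchical basis uses all the meshes $\T_\ell$ at once. Sudarshan \cite[p.~83]{Sud05} lists three properties that such a basis should ideally have: $a$-orthogonality between levels, locality, and Riesz stability in the energy norm; see also \cite[Section~1.1.4]{OwS17}. The gamblets of Owhadi \cite{Owh17} have all three if locality is understood as exponential decay. This decay underlies the sparse approximations of $\Ai$ in \cite{FeP20,SSO21,SKO21}, in which the number of entries per unknown grows polylogarithmically with the accuracy. Garay, Mohr, Peterseim and Zimmer \cite{GMPZ24}, whose paper is our starting point, pursue the strict version of the three properties. Their basis functions are supported in patches, and the levels are orthogonal up to the conormal derivatives of these functions on the patch boundaries. They make these derivatives small and discard the resulting matrix entries. They leave open whether $\mathcal V_\ell$ has a basis that is exactly local \cite[Section~2.3]{GMPZ24}.

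Results without any truncation are known in special situations. In one dimension, local wavelets can diagonalize the operator \cite{JaS93}. For constant coefficients on a box, Dijkema and Stevenson \cite{DiS10} found a tensor product wavelet basis whose infinite stiffness matrix is exactly sparse and boundedly invertible. In the negative direction, Lorentz and Oswald \cite{LoO97} proved the nonexistence of compactly supported Sobolev prewavelets in multivariate box spline spaces. The multivariate results rely on constant coefficients and on spline structure.

In this paper we determine how far the levels can be decoupled exactly. The basis functions are required to have supports of a fixed number of layers, with boundedly many functions per element. For every coefficient satisfying \eqref{eq:ellipticity} we prove the following two statements.
\begin{enumerate}
\item \emph{Block tridiagonal is always possible} (Theorem~\ref{thm:main} and Remark~\ref{rem:merge}). There is a Riesz basis of this kind whose stiffness matrix is exactly block tridiagonal after merging a fixed number of levels. The matrix has boundedly many non-zero entries per row and condition number at most three. The bounds depend on $\Ab$ only through $\alpha$ and $\beta$.
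\item \emph{Block diagonal is never possible if $d\geq2$} (Theorem~\ref{thm:floor} and Corollary~\ref{cor:nogo}). No Riesz basis of this kind has $a$-orthogonal levels. Independent solves on such levels do not converge to $\Ai$ in the operator norm if their condition numbers stay bounded.
\end{enumerate}
To our knowledge, both statements are new. The first gives compressions of $\Ai$ with $\mathcal O(1)$ matrix entries per unknown, for uniform and for adaptive refinement. The tools behind the second also answer the open question of \cite{GMPZ24} in the negative, for $d\geq2$, any fixed patch order and sufficiently fine meshes (Theorem~\ref{thm:ideal}).

The construction treats the conormal derivatives as additional moments, which all sufficiently fine basis functions must annihilate exactly. The difficulty is that these conditions accumulate from level to level. However, each of them lives on a surface, and we give every basis function a patch boundary of its own. A fine element is then close to at most $10d$ of these surfaces, whatever the patch order and the number of coarser levels.

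Section~\ref{sec:construction} contains the construction. Its stability and the structure of the stiffness matrix are established in Section~\ref{sec:stability}, and Section~\ref{sec:compression} deals with the compression of the solution operator. The impossibility results are proved in Section~\ref{sec:nogo}. Appendix~\ref{app:reference} describes a standard wavelet basis that serves as input to the construction.

\section{Construction of the hierarchical basis}\label{sec:construction}

In Sections~\ref{sec:construction}--\ref{sec:compression}, the space $V$ is either $H^1_0(\Omega)$ or the $\mathcal Q_1$ finite element space $V_h\subset H^1_0(\Omega)$ on one of the meshes $\T_\ell$. We fix an integer $p\geq0$ and let $\Pi_\ell$ be the $L^2$-projection onto the $\T_\ell$-piecewise polynomials of total degree at most $p$. In these three sections, $C$ and $c$ are positive constants that depend only on $\Omega$, $\alpha$, $\beta$ and $p$.

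\subsection{Hierarchical systems and a reference basis}

Functions in $H^1_0(\Omega)$ are extended by zero, and distances in $\R^d$ are measured in the maximum norm. For $T\in\T_\ell$, the patch of order $M$ is the closed cube
\[
\Nb^M(T)\coloneqq\{x\in\R^d:\dist(x,T)\leq MH_\ell\}.
\]
A family $\{\psi_i\}_{i\in\I}\subset H^1_0(\Omega)$ is a \emph{hierarchical system of type $(M,n)$} if $\I$ is a disjoint union of possibly empty levels $\I_0,\I_1,\dots$, and each $i\in\I_\ell$ is attached to an element $T_i\in\T_\ell$ in such a way that
\[
\supp\psi_i\subset\Nb^M(T_i)\qquad\text{and}\qquad\#\{i\in\I_\ell:T_i=T\}\leq n\quad\text{for all }T\in\T_\ell.
\]
We write $W_\ell$ for the span of level $\ell$. The stiffness matrix $\mathbb A=(a(\psi_i,\psi_j))_{i,j\in\I}$ consists of the blocks $\mathbb A_{\ell k}$ indexed by $\I_\ell\times\I_k$.

We start from a wavelet basis that does not depend on $\Ab$. The following fact is classical; see Appendix~\ref{app:reference}.

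\begin{lemma}\label{lem:reference}
The space $V$ has a Riesz basis $\{e_\mu\}$ of type $(4,1)$ whose Riesz bounds in the energy norm depend only on $\Omega$, $\alpha$ and $\beta$.
\end{lemma}

Let $\langle\cdot,\cdot\rangle$ be the inner product on $V$ in which the $e_\mu$ are orthonormal, and let $|\cdot|$ be its norm. Thus
\begin{equation}\label{eq:riesz}
\lambda|v|^2\leq\|v\|_a^2\leq\Lambda|v|^2\qquad\text{for all }v\in V,
\end{equation}
with constants $0<\lambda<\Lambda$. For an element $T$ of any level, set
\[
X_T\coloneqq\overline{\operatorname{span}}\,\{e_\mu:T_\mu\subset T\},\qquad T^*\coloneqq\Nb^4(T).
\]
Functions in $X_T$ are supported in $T^*$. The spaces $X_T$ of one level are mutually $\langle\cdot,\cdot\rangle$-orthogonal, and those of level $0$ sum to $V$. The sum of the spaces $X_K$ over the $2^d$ children $K$ of $T$ has codimension at most one in $X_T$.

\subsection{Patches with separated boundaries}

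Define
\[
n_1\coloneqq9^d\binom{p+d}{d}+10d,\qquad n\coloneqq1+2^dn_1.
\]
Let $m\geq6$ be an integer, and let $q$ be the smallest integer with $2^{q-2}\geq n(4m)^d$. In particular,
\begin{equation}\label{eq:q}
q\geq2\qquad\text{and}\qquad2^q\leq Cm^d.
\end{equation}
Fix an injection from $(\mathbb Z/4m\mathbb Z)^d\times\{1,\dots,n\}$ into $\{0,\dots,2^{q-2}-1\}$. For $T=H_\ell(\mathbf k+[0,1]^d)\in\T_\ell$ and $1\leq\nu\leq n$, let $\iota(T,\nu)$ be the image of $(\mathbf k\bmod4m,\nu)$, and define the open cube
\begin{equation}\label{eq:patch}
\omega_{(T,\nu)}\coloneqq\big\{x\in\R^d:\dist(x,T)<mH_\ell+(2\iota(T,\nu)+1)H_{\ell+q}\big\}.
\end{equation}
The last term in \eqref{eq:patch} is smaller than $H_\ell/2$. Hence $\Nb^m(T)\subset\omega_{(T,\nu)}\subset\Nb^{m+1}(T)$, and the side length of $\omega_{(T,\nu)}$ is less than $(2m+2)H_\ell$. The purpose of this term is the following bound, which involves neither $m$ nor $n$.

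\begin{lemma}\label{lem:faces}
Let $K\in\T_k$. There are at most $10d$ pairs $(T,\nu)$ such that $T$ has level at most $k-q$ and $\partial\omega_{(T,\nu)}$ meets $K^*$.
\end{lemma}

\begin{proof}
For each such pair, with $T\in\T_\ell$, choose a closed face of $\omega_{(T,\nu)}$ that meets $K^*$. It lies in a hyperplane $\{x_j=t\}$ with
\[
t/H_\ell\in\mathbb Z\pm(2\iota(T,\nu)+1)2^{-q}.
\]
So $t$ is an odd multiple of $H_{\ell+q}$. Since $\ell+q\leq k$, we have $t\in H_k\mathbb Z$. The cube $K^*$ has side length $9H_k$, which leaves at most $10d$ possibilities for $(j,t)$.

It remains to show that $(j,t)$ determines the pair. As an odd multiple of $H_{\ell+q}$, the number $t$ determines $\ell$. It then determines $\iota(T,\nu)$, because $\dist(t/H_\ell,\mathbb Z)=(2\iota(T,\nu)+1)2^{-q}$. Two pairs with the same $(j,t)$ therefore have the same level, the same $\nu$, and positions $\mathbf k\equiv\mathbf k'\pmod{4m}$. Both patch boundaries meet $K^*$, so $\|\mathbf k-\mathbf k'\|_\infty\leq2m+2+9<4m$. Hence $\mathbf k=\mathbf k'$.
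\end{proof}

\subsection{Basis functions and exact orthogonality}

We now define functions $\varphi_i$, $i\in\I_\ell$, from coarse to fine. Suppose that the levels $0,\dots,\ell-1$ have been constructed. Set $Z_K\coloneqq X_K$ for $K\in\T_0$. For $K\in\T_k$ with $1\leq k\leq\ell+1$, set
\begin{equation}\label{eq:Z}
Z_K\coloneqq\big\{z\in X_K:\ \Pi_kz=0,\ \ a(z,\varphi_i)=0\text{ for all }i\in\I_j\text{ with }j\leq k-q\big\}.
\end{equation}
Since $q\geq2$, only known functions occur here. Let $Z_k\coloneqq\bigoplus_{K\in\T_k}Z_K$. The definition shows that $Z_K\subset Z_T$ whenever $K\subset T$.

For $T\in\T_\ell$, let $Y_T$ be the $\langle\cdot,\cdot\rangle$-orthogonal complement in $Z_T$ of the sum of the spaces $Z_K$ over the children of $T$. Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis $y_{(T,\nu)}$, $1\leq\nu\leq\dim Y_T$, of $Y_T$. This is the multiwavelet procedure of Tausch and White \cite{TaW03}, applied to the moments in \eqref{eq:Z}. Let $\I_\ell$ be the set of the pairs $i=(T,\nu)$ so obtained, with $T_i=T$. Lemma~\ref{lem:codim} below shows that $\nu\leq n$, so that the patch $\omega_i$ is defined.

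Finally, we apply a local correction as in the LOD \cite{MaP14}. Let $\mathcal C_i$ be the $a$-orthogonal projection onto
\[
Z_{\ell+1}(\omega_i)\coloneqq\{z\in Z_{\ell+1}:z=0\text{ almost everywhere outside }\omega_i\},
\]
and put $\varphi_i\coloneqq y_i-\mathcal C_iy_i$. Then
\begin{equation}\label{eq:galerkin}
\supp\varphi_i\subset\overline{\omega_i}\qquad\text{and}\qquad a(\varphi_i,z)=0\quad\text{for all }z\in Z_{\ell+1}(\omega_i).
\end{equation}

The recursion can be continued because all but a bounded number of the conditions in \eqref{eq:Z} are redundant.

\begin{lemma}\label{lem:codim}
Suppose that the levels $0,\dots,\ell-1$ have been constructed. Then $Z_K$ has codimension at most $n_1$ in $X_K$ for all $K\in\T_{\ell+1}$, and $\dim Y_T\leq n$ for all $T\in\T_\ell$.
\end{lemma}

\begin{proof}
Let $k=\ell+1$ and $K\in\T_k$. Suppose that $z\in X_K$ satisfies $\Pi_kz=0$, and that $a(z,\varphi_i)=0$ for those $i$ of level at most $k-q$ for which $\partial\omega_i$ meets $K^*$. The cube $K^*$ contains at most $9^d$ elements of $\T_k$. By Lemma~\ref{lem:faces}, we have therefore imposed at most $n_1$ linear conditions. We claim that they imply $z\in Z_K$.

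We show by induction on $j=0,\dots,k-q$ that $z$ is $a$-orthogonal to level $j$. Assume that this holds for all levels below $j$, and let $K'\in\T_{j+1}$ be the element containing $K$. We have $z\in X_{K'}$ and $\Pi_{j+1}z=0$. The remaining conditions defining $Z_{K'}$ involve only levels up to $j+1-q<j$. Hence $z\in Z_{K'}\subset Z_{j+1}$.

Now let $i\in\I_j$. Since $K^*$ is connected, there are three cases. If $K^*$ meets $\partial\omega_i$, then $a(z,\varphi_i)=0$ was imposed. If $K^*$ is disjoint from $\overline{\omega_i}$, then the supports of $z$ and $\varphi_i$ are disjoint. If $K^*\subset\omega_i$, then $z\in Z_{j+1}(\omega_i)$ and \eqref{eq:galerkin} applies. This proves the claim.

It follows that the sum of the $Z_K$ over the children of $T\in\T_\ell$ has codimension at most $1+2^dn_1=n$ in $X_T$, and hence also in $Z_T$.
\end{proof}

We have obtained a hierarchical system $\{\varphi_i\}$ of type $(m+1,n)$. Since $y_i-\varphi_i\in Z_{\ell+1}$ for $i\in\I_\ell$, its levels satisfy
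\begin{equation}\label{eq:structure}
Z_0=V,\qquad Z_\ell=W_\ell\oplus Z_{\ell+1},\qquad a(w,z)=0\quad\text{for all }w\in W_\ell,\ z\in Z_{\ell+q}.
\end{equation}
The sum is direct but in general not orthogonal. The last identity is built into \eqref{eq:Z}.

\section{Stability of the basis and sparsity of the stiffness matrix}\label{sec:stability}

By \eqref{eq:structure}, a level interacts with fewer than $2q$ others. We show in this section that these interactions are exponentially small in $m$. Since $q$ grows only logarithmically in $m$, one fixed value of $m$ then gives stability for infinitely many levels.

\subsection{Behavior of a single level}

The decay of the correctors is obtained from a local iteration, following \cite{KoY16,KPY18}.

\begin{lemma}\label{lem:level}
There is $\epsilon\leq Ce^{-cm}$ such that, for every $\ell$ and every $w=\sum_{i\in\I_\ell}\xi_i\varphi_i$,
\begin{gather}
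|a(w,z)|\leq\epsilon\,\|\bxi\|_2\|z\|_a\qquad\text{for all }z\in Z_{\ell+1},\label{eq:quasi}\\
\lambda\|\bxi\|_2^2\leq\|w\|_a^2\leq(\Lambda+\epsilon^2)\|\bxi\|_2^2.\label{eq:levelriesz}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the $a$-orthogonal projection onto $Z_{\ell+1}$. Define $B:V\to Z_{\ell+1}$ by $\langle Bv,z\rangle=a(v,z)$ for all $z\in Z_{\ell+1}$. Then $B=B\mathcal C$, and the restriction of $B$ to $Z_{\ell+1}$ is self-adjoint with spectrum in $[\lambda,\Lambda]$. For $K\in\T_{\ell+1}$, the component of $Bv$ in $Z_K$ vanishes unless $K^*$ meets $\supp v$. Hence $B$ enlarges supports by a distance of at most $9H_{\ell+1}\leq5H_\ell$.

Fix $i\in\I_\ell$ and iterate $z_{j+1}=z_j+\Lambda^{-1}B(y_i-z_j)$ from $z_0=0$. Then $z_j$ is supported in $\Nb^{4+5j}(T_i)$, and
\[
\|\mathcal Cy_i-z_j\|_a=\|(1-\Lambda^{-1}B)^j\mathcal Cy_i\|_a\leq(1-\lambda/\Lambda)^j\sqrt\Lambda.
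\]
For $j=\lfloor(m-4)/5\rfloor$ we have $z_j\in Z_{\ell+1}(\omega_i)$. The best approximation of $\mathcal Cy_i$ from this space is $\mathcal C_iy_i$. Therefore
\[
\|\mathcal C\varphi_i\|_a=\|\mathcal Cy_i-\mathcal C_iy_i\|_a\leq Ce^{-cm}.
\]
Write $z\in Z_{\ell+1}$ as $\sum_Kz_K$ with $z_K\in Z_K$, and let $z^{(i)}$ be the sum of those $z_K$ for which $K^*$ meets $\overline{\omega_i}$. Then $a(\varphi_i,z)=a(\varphi_i,z^{(i)})=a(\mathcal C\varphi_i,z^{(i)})$. Each $K$ occurs for at most $Cm^d$ indices $i\in\I_\ell$. Using \eqref{eq:riesz}, we get
\[
\sum_{i\in\I_\ell}a(\varphi_i,z)^2\leq Ce^{-2cm}\sum_{i\in\I_\ell}|z^{(i)}|^2\leq Cm^de^{-2cm}\|z\|_a^2.
\]
This gives \eqref{eq:quasi} after decreasing $c$.

Let $y=\sum_i\xi_iy_i$. The difference $w-y$ lies in $Z_{\ell+1}$, which is $\langle\cdot,\cdot\rangle$-orthogonal to $y$. Thus $|w|\geq|y|=\|\bxi\|_2$, which gives the lower bound in \eqref{eq:levelriesz}. Moreover, $(1-\mathcal C)w=(1-\mathcal C)y$, and $\|\mathcal Cw\|_a\leq\epsilon\|\bxi\|_2$ by \eqref{eq:quasi}. Hence $\|w\|_a^2\leq\|y\|_a^2+\epsilon^2\|\bxi\|_2^2$, which gives the upper bound.
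\end{proof}

From now on, $m$ is so large that $\epsilon^2\leq\Lambda$.

\subsection{Completeness}

A fixed localization error is committed on each of infinitely many levels. The next lemma shows that no part of $V$ is lost in this way.

\begin{lemma}\label{lem:complete}
If $m\geq C$, then the span of $\{\varphi_i\}_{i\in\I}$ is dense in $V$.
\end{lemma}

\begin{proof}
Let $u\in V$ be $a$-orthogonal to all $\varphi_i$. Starting from $z_0=u$, use \eqref{eq:structure} to write
\[
z_\ell=w_\ell+z_{\ell+1},\qquad w_\ell=\sum_{i\in\I_\ell}\langle z_\ell,y_i\rangle\varphi_i\in W_\ell,\qquad z_{\ell+1}\in Z_{\ell+1}.
\]
By \eqref{eq:riesz} and \eqref{eq:levelriesz}, we have $\|w_\ell\|_a\leq\sqrt{2\Lambda/\lambda}\,\|z_\ell\|_a$. With $\Gamma\coloneqq1+\sqrt{2\Lambda/\lambda}$, it follows that $\|z_\ell\|_a\leq\Gamma^\ell\|u\|_a$. Hence $\sigma\coloneqq\sup_\ell\Gamma^{-\ell}\|w_\ell\|_a$ is finite.

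Test the identity $u=w_0+\dots+w_{\ell+q-1}+z_{\ell+q}$ with $w_\ell$. The exact orthogonality in \eqref{eq:structure} leaves
\[
0=\sum_{|k-\ell|<q}a(w_k,w_\ell).
\]
For $k\neq\ell$, Lemma~\ref{lem:level} gives $|a(w_k,w_\ell)|\leq\epsilon\lambda^{-1/2}\|w_k\|_a\|w_\ell\|_a$. Consequently
\[
\|w_\ell\|_a\leq\epsilon\lambda^{-1/2}\sum_{0<|k-\ell|<q}\|w_k\|_a\leq2q\,\Gamma^q\epsilon\lambda^{-1/2}\,\Gamma^\ell\sigma.
\]
By \eqref{eq:q}, the factor $q\Gamma^q$ is bounded by a power of $m$. For large $m$ we obtain $\sigma\leq\sigma/2$, so all $w_\ell$ vanish. Then $u=z_\ell\in Z_\ell$ for every $\ell$. Thus $u$ has no component $e_\mu$ on any level, and $u=0$.
\end{proof}

\subsection{The stiffness matrix}

It remains to normalize each level, which we do by an approximate symmetric orthogonalization. The matrix $\mathbb B_\ell=(a(\varphi_i,\varphi_j))_{i,j\in\I_\ell}$ has its spectrum in $[\lambda,2\Lambda]$. Let $\pi_m$ be the Taylor polynomial of degree $m$ of $t^{-1/2}$ at $t=2\Lambda$. The binomial series shows that
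\begin{equation}\label{eq:taylor}
0<\pi_m(t)\leq t^{-1/2}\quad\text{and}\quad|t\,\pi_m(t)^2-1|\leq Ce^{-cm}\qquad\text{for }t\in[\lambda,2\Lambda].
\end{equation}
The final basis functions are
\begin{equation}\label{eq:psi}
\psi_i\coloneqq\sum_{j\in\I_\ell}\big(\pi_m(\mathbb B_\ell)\big)_{ji}\,\varphi_j,\qquad i\in\I_\ell.
\end{equation}

\begin{theorem}\label{thm:main}
Let $d\geq1$, let $\Ab$ be symmetric and satisfy \eqref{eq:ellipticity}, and let $V=H^1_0(\Omega)$ or $V=V_h$. There are $m_0,C,c>0$, depending only on $\Omega$, $\alpha$, $\beta$ and $p$, such that the following holds for every $m\geq m_0$. The functions \eqref{eq:psi} form a Riesz basis of $V$ of type $(M,n)$, where $M=(m+1)(2m+1)$ and $n$ depends only on $d$ and $p$. They satisfy $\Pi_\ell\psi_i=0$ for $i\in\I_\ell$, $\ell\geq1$. Their stiffness matrix has the following properties.
\begin{enumerate}
\item[(a)] $\mathbb A_{\ell k}=0$ whenever $|\ell-k|\geq q$, where $q\leq C\log m$.
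\item[(b)] Every row of $\mathbb A$ has at most $D\leq m^C$ non-zero entries.
\item[(c)] $\|\mathbb I-\mathbb A\|_2\leq Ce^{-cm}\leq1/2$. In particular, the condition number of $\mathbb A$ is at most $3$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:taylor}, the matrix $\pi_m(\mathbb B_\ell)$ is invertible. The functions $\psi_i$, $i\in\I_\ell$, therefore span the same space $W_\ell\subset Z_\ell$ as the $\varphi_i$. This gives the moment conditions, and (a) follows from \eqref{eq:structure} and \eqref{eq:q}.

An entry $(\mathbb B_\ell)_{ij}$ vanishes unless the centers of $T_i$ and $T_j$ are within distance $(2m+2)H_\ell$. Since $\pi_m$ has degree $m$, the function $\psi_i$ is supported in the patch of order $m(2m+2)+m+1=M$ around $T_i$. On each level $k$ with $|k-\ell|<q$, at most $C(M2^q)^d$ basis functions have a support that meets this patch. Together with (a) and \eqref{eq:q}, this proves (b).

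We have $\mathbb A_{\ell\ell}=\mathbb B_\ell\,\pi_m(\mathbb B_\ell)^2$, so $\|\mathbb I-\mathbb A_{\ell\ell}\|_2\leq Ce^{-cm}$ by \eqref{eq:taylor}. For $k>\ell$ we have $W_k\subset Z_{\ell+1}$, so $\|\mathbb A_{\ell k}\|_2\leq C\epsilon$ by \eqref{eq:quasi} and \eqref{eq:taylor}. The matrix $\mathbb I-\mathbb A$ has fewer than $2q$ non-zero block diagonals. Hence $\|\mathbb I-\mathbb A\|_2\leq Cqe^{-cm}$, and (c) follows after decreasing $c$. By (c), the $\psi_i$ form a Riesz sequence. It is complete by Lemma~\ref{lem:complete}.
\end{proof}

\begin{remark}\label{rem:merge}
For each $j\geq0$, merge the levels $jq,\dots,jq+q-1$, and attach each of their functions to the element of $\T_{jq}$ containing $T_i$. The basis is then of type $(M,2^{qd}n)$. By (a), its stiffness matrix is block tridiagonal with respect to the merged levels.
\end{remark}

\begin{remark}
For a given space $V$, no target accuracy enters the construction, and adding a level does not change the earlier ones. The coarse basis functions have large supports and pass information on $\Ab$ to the fine ones through \eqref{eq:Z}. The basis is therefore outside the class of constructions covered by the lower bound of \cite{Ye26}.
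\end{remark}

\section{Compression of the solution operator}\label{sec:compression}

In this section, $\mathcal A_V^{-1}$ denotes the Galerkin solution operator of \eqref{eq:problem} in $V$. Define $\mathcal Rf\coloneqq((f,\psi_i))_{i\in\I}$ and $\mathcal L\bxi\coloneqq\sum_i\xi_i\psi_i$. With $\mathbb E\coloneqq\mathbb I-\mathbb A$, Theorem~\ref{thm:main} gives the exact representation
\begin{equation}\label{eq:neumann}
\mathcal A_V^{-1}=\mathcal L\,\mathbb A^{-1}\mathcal R=\sum_{j\geq0}\mathcal L\,\mathbb E^j\,\mathcal R,\qquad\|\mathcal L\bxi\|_a\leq\sqrt{3/2}\,\|\bxi\|_2.
\end{equation}
Every column of $\mathbb E^j$ has at most $D^j$ non-zero entries. Let $b\geq q$ be the smallest integer with $2^{bd}\geq2D$. Then $2^b$ is bounded by a power of $m$, whereas $\|\mathbb E\|_2$ decays exponentially. We can thus fix $m$, depending only on $\Omega$, $\alpha$, $\beta$ and $p$, such that
\begin{equation}\label{eq:balance}
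D\,2^{-bd}\leq\tfrac12\qquad\text{and}\qquad\|\mathbb E\|_2\,2^{b(p+2)}\leq\tfrac12.
\end{equation}
We apply the higher powers of $\mathbb E$ to coarser approximations of the data, in the spirit of \cite{CDD01}. As in \cite{Mai21}, the polynomial moments yield higher orders for smooth data.

\subsection{Uniform refinement}

Let $\mathbb P_k$ be the coordinate projection onto the levels $0,\dots,k$, with $\mathbb P_k=0$ for $k<0$. Set
\[
\mathbb S_L\coloneqq\sum_{j\geq0}\mathbb E^j\,\mathbb P_{L-jb},\qquad\mathcal S_L\coloneqq\mathcal L\,\mathbb S_L\,\mathcal R.
\]

\begin{theorem}\label{thm:compression}
Let $m$ be such that \eqref{eq:balance} holds. The matrix $\mathbb S_L$ has at most $4nN_L$ non-zero entries, all in rows and columns of level at most $L$. For $s\in\{0,\dots,p+1\}$ and $f\in H^s(\Omega)$,
\[
\|\mathcal A_V^{-1}f-\mathcal S_Lf\|_a\leq\frac{C_0}{\sqrt\alpha}\,H_L^{1+s}\,\|f\|_{H^s(\Omega)},
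\]
where $C_0$ depends only on $\Omega$ and $p$.
\end{theorem}

\begin{proof}
The levels $0,\dots,L-jb$ contain at most $2n2^{-jbd}N_L$ indices. By \eqref{eq:balance}, the $j$-th term of $\mathbb S_L$ thus has at most $2n2^{-j}N_L$ non-zero entries. Each factor $\mathbb E$ raises the level by less than $q\leq b$. This proves the first assertion.

Let $k\geq0$, and let $\bxi$ be supported on the levels above $k$. Then $z=\mathcal L\bxi$ satisfies $\Pi_{k+1}z=0$. The Poincar\'e inequality on the elements gives
\[
\bxi\cdot\mathcal Rf=(f-\Pi_{k+1}f,z)_{L^2(\Omega)}\leq\frac{H_{k+1}}{\pi\sqrt\alpha}\,\|f-\Pi_{k+1}f\|_{L^2(\Omega)}\|z\|_a.
\]
Hence, with $C'$ depending only on $\Omega$ and $p$,
\[
\|(\mathbb I-\mathbb P_k)\mathcal Rf\|_2\leq C'\alpha^{-1/2}\,2^{-k(1+s)}\|f\|_{H^s(\Omega)}.
\]
By the Friedrichs inequality, this bound also holds for $k<0$. Using \eqref{eq:neumann} and \eqref{eq:balance}, we conclude that
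\[
\|(\mathbb A^{-1}-\mathbb S_L)\mathcal Rf\|_2\leq\sum_{j\geq0}\|\mathbb E\|_2^j\,\|(\mathbb I-\mathbb P_{L-jb})\mathcal Rf\|_2\leq\frac{2C'}{\sqrt\alpha}\,H_L^{1+s}\|f\|_{H^s(\Omega)}.\qedhere
\]
\end{proof}

\begin{remark}
The Galerkin solution in $W_0+\dots+W_L$ satisfies the same error bound. Neither this bound nor the number of entries of $\mathbb S_L$ depends on $\beta$; the contrast enters through $m$. The count does not include the maps $\mathcal R$ and $\mathcal L$. An element of $\T_L$ meets $\mathcal O(L+1)$ supports of level at most $L$. If $f=\Pi_Lf$ and the moments of the basis functions have been precomputed, then $\Pi_L\mathcal S_Lf$ is obtained in $\mathcal O((L+1)N_L)$ operations.
\end{remark}

\subsection{Adaptive refinement}

For $N\geq0$, let $\Sigma_N$ consist of the zero function and of all piecewise polynomials of degree at most $p$ on partitions of $\overline\Omega$ into at most $N$ elements of $\bigcup_\ell\T_\ell$. Up to the order of the method, the solution inherits the adaptive approximation rate of the data.

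\begin{theorem}\label{thm:adaptive}
Let $m$ be fixed as in \eqref{eq:balance}, and let $0<\mu\leq(p+2)/d$ and $f\in H^{-1}(\Omega)$. Suppose that for every $N\geq0$ there is $g_N\in\Sigma_N$ with $\|f-g_N\|_{H^{-1}(\Omega)}\leq C_f(N+1)^{-\mu}$. Then for every $N\geq1$ there is a linear combination $u_N$ of at most $CN$ functions $\psi_i$ with
\[
\|\mathcal A_V^{-1}f-u_N\|_a\leq C\,C_f\,N^{-\mu}.
\]
\end{theorem}

\begin{proof}
Let $0\neq g\in\Sigma_N$. Call an element refined if it strictly contains an element of the partition underlying $g$. There are at most $N$ refined elements, and $N_0\leq N$. For $i\in\I_\ell$ with $\ell\geq1$, the moment conditions give $(g,\psi_i)=0$ unless $\Nb^M(T_i)$ contains a refined element of level $\ell$. Hence $\mathcal Rg$ has at most $CN$ non-zero entries.

Put $N(j)=\lfloor2^{-jbd}N\rfloor$ and $u_N=\mathcal L\sum_{j\geq0}\mathbb E^j\mathcal Rg_{N(j)}$. The sum is finite because $g_0=0$. By \eqref{eq:balance}, it involves at most $\sum_jCD^jN(j)\leq2CN$ basis functions, and
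\[
\|\mathcal A_V^{-1}f-u_N\|_a\leq C\sum_{j\geq0}\|\mathbb E\|_2^j\,C_f\,(2^{-jbd}N)^{-\mu}\leq2C\,C_f\,N^{-\mu}.\qedhere
\]
\end{proof}

\section{Obstruction to a full decoupling of the levels}\label{sec:nogo}

We now show that some coupling between levels must remain. Let $d\geq2$, and consider an arbitrary hierarchical system of type $(M,n)$ in $H^1_0(\Omega)$. It need not be complete. We assume that each non-empty block $\mathbb A_{\ell\ell}$ is positive definite and denote its condition number by $\kappa_\ell$, with $\kappa_\ell=1$ for empty levels. Let $P_\ell$ be the $a$-orthogonal projection onto $W_\ell$. Solving the Galerkin problems of the levels independently and adding the results gives
\begin{equation}\label{eq:decoupled}
\check{\mathcal S}_L\coloneqq\sum_{\ell=0}^LP_\ell\,\Ai.
\end{equation}
This is the operator obtained by dropping the off-diagonal blocks, as in \cite[Section~4.2]{GMPZ24}.

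We look at $\check{\mathcal S}_Lf$ on a small cube far from the support of $f$. The fine levels contribute very little there, and the other levels contribute essentially a space of small dimension. The exact responses to distant sources do not fit into such a space. A comparison of local dimensions also underlies the single-level result of \cite{Ye26}, where the coefficient is chosen adversarially. Here the coefficient is arbitrary and fixed.

We write $Q_R(x_0)=\{x:\|x-x_0\|_\infty<R\}$. In this section, $C$ and $c$ depend only on $d$, $\alpha$ and $\beta$.

\subsection{Decay of the level contributions}

The first lemma is a form of the classical decay estimate for inverses of band matrices \cite{DMS84}.

\begin{lemma}\label{lem:decay}
If $f\in L^2(\Omega)$ vanishes on $Q_R(x_0)$ and $u=\Ai f$, then
\[
\|P_\ell u\|_{a,Q_{R/2}(x_0)}\leq15\exp\Big(-\frac{R}{(2M+1)H_\ell\sqrt{\kappa_\ell}}\Big)\|u\|_a.
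\]
\end{lemma}

\begin{proof}
The supports on level $\ell$ have diameter at most $\delta=(2M+1)H_\ell$. The coefficients of $P_\ell u$ solve $\mathbb A_{\ell\ell}\bxi=\mathbf f$, where $\mathbf f_i=(f,\psi_i)$. Perform $j=\lfloor R/(2\delta)\rfloor$ conjugate gradient steps from zero, and let $w\in W_\ell$ be the result. The standard error estimate gives
\[
\|P_\ell u-w\|_a\leq2\Big(\frac{\sqrt{\kappa_\ell}-1}{\sqrt{\kappa_\ell}+1}\Big)^j\|P_\ell u\|_a\leq2e^{-2j/\sqrt{\kappa_\ell}}\|u\|_a\leq2e^2e^{-R/(\delta\sqrt{\kappa_\ell})}\|u\|_a.
\]
If $\mathbf f_i\neq0$, then $\supp\psi_i$ has distance at least $R-\delta$ from $x_0$. Each multiplication by $\mathbb A_{\ell\ell}$ reduces this distance by at most $\delta$. The coefficients of $w$ are a combination of $\mathbf f,\dots,\mathbb A_{\ell\ell}^{j-1}\mathbf f$, so $w$ vanishes on $Q_{R/2}(x_0)$.
\end{proof}

\subsection{Distant sources that are visible on a small cube}

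We need many distant sources whose responses are not too small on a given cube. Unique continuation is not available for general measurable coefficients when $d\geq3$. We use instead that a measurable coefficient is nearly constant on most sufficiently small cubes. Let $x_K$ denote the center of an element $K$.

\begin{lemma}\label{lem:lebesgue}
There is $C_1=C_1(d,\alpha,\beta)$ with the following property. Let $t\geq2$, and let $r\geq1$ be an integer. For all sufficiently large $k$, at least half of the elements $K\in\T_k$ satisfy $Q_{2tH_k}(x_K)\subset\Omega$ and admit a finite-dimensional space $F_K\subset L^2(\Omega)$ such that
\begin{equation}\label{eq:visible}
f=0\text{ on }Q_{tH_k}(x_K)\quad\text{and}\quad\|\Ai f\|_{a,K}\geq t^{-C_1r}\|\Ai f\|_a\qquad\text{for all }f\in F_K.
\end{equation}
Its dimension is at least $2r$, and at least $r^2+2r$ if $d\geq3$.
\end{lemma}

\begin{proof}
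Extend $\Ab$ by zero. Write $H=H_k$ and $Q_K=Q_{2tH}(x_K)$, and let $\Ab_K$ be the mean of $\Ab$ over $Q_K$. Each point lies in at most $Ct^d$ of the cubes $Q_K$. Jensen's inequality therefore gives
\[
\frac1{N_k}\sum_{K\in\T_k}\frac1{|Q_K|}\int_{Q_K}|\Ab-\Ab_K|^2\dx\leq\frac{C}{|\Omega|}\sup_{\|y\|_\infty\leq4tH}\|\Ab(\cdot+y)-\Ab\|_{L^2(\R^d)}^2.
\]
The right-hand side tends to zero as $k\to\infty$, and so does the fraction of elements with $Q_K\not\subset\Omega$. Given $0<\eta\leq1$, for large $k$ at least half of the elements thus satisfy
\[
Q_K\subset\Omega\qquad\text{and}\qquad\|\Ab-\Ab_K\|_{L^2(Q_K)}\leq\eta\,|Q_K|^{1/2}.
\]
Fix such an element. The constant matrix $\Ab_K$ satisfies \eqref{eq:ellipticity}. Consider the polynomials $g$ of degree at most $r$ with $\ddiv(\Ab_K\nabla g)=0$ and $g(x_K)=0$. An affine change of variables turns them into harmonic polynomials. They form a space of dimension $2r$ if $d=2$, and of dimension at least $(r+1)^2-1$ if $d\geq3$.

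Choose $\zeta\in C_c^\infty(Q_K)$ with $0\leq\zeta\leq1$, $\zeta=1$ on $Q_{tH}(x_K)$ and $|\nabla\zeta|\leq C/(tH)$. Let $F_K$ be the image of the injective map
\[
g\mapsto f=-\ddiv\big(\Ab_K\nabla(\zeta g)\big).
\]
These sources vanish on $Q_{tH}(x_K)$. For $u=\Ai f$ and $v\in H^1_0(\Omega)$,
\[
a(u-\zeta g,v)=\int_{Q_K}\big((\Ab_K-\Ab)\nabla(\zeta g)\big)\cdot\nabla v\dx.
\]
Set $\Theta=|Q_K|^{1/2}\|\nabla g\|_{L^\infty(Q_K)}$. Since $g(x_K)=0$, we have $|Q_K|^{1/2}\|\nabla(\zeta g)\|_{L^\infty}\leq C\Theta$. Hence
\[
\|u-\zeta g\|_a\leq C\eta\,\Theta\qquad\text{and}\qquad\|u\|_a\leq C\,\Theta.
\]
Expand $\nabla g$ in products of Legendre polynomials on $K$. The Legendre polynomial of degree $j$ is bounded by $(8t)^j$ on $[-4t,4t]$, so $\Theta\leq(Ct)^{r+d/2}\|\nabla g\|_{L^2(K)}$. As $t\geq2$ and $r\geq1$, this means that $\|\zeta g\|_{a,K}\geq2t^{-C'r}\Theta$ with $C'=C'(d,\alpha,\beta)$. Taking $\eta$ with $C\eta\leq t^{-C'r}$ gives $\|u\|_{a,K}\geq t^{-C'r}\Theta$, and \eqref{eq:visible} follows.
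\end{proof}

For $d=2$, the dimension $2r$ will not suffice unless we control all scales down from the size of the domain. Quasiconformal mappings provide this control. We use two facts from \cite[Chapters~3 and~5]{AIM09}. Every non-constant $\mathsf K$-quasiregular map of $\mathbb C$ has a Stoilow factorization $G\circ\chi$, where $G$ is entire and $\chi$ is a $\mathsf K$-quasiconformal homeomorphism of $\mathbb C$ fixing $0$ and $1$. Moreover, every such $\chi$ satisfies
\begin{equation}\label{eq:qc}
C_{\mathsf K}^{-1}|z|^{\mathsf K}\leq|\chi(z)|\leq C_{\mathsf K}\qquad\text{for }|z|\leq1.
\end{equation}

\begin{lemma}\label{lem:plane}
Let $d=2$, and let $x_0$ be the center of an element of $\T_0$. There is $C_2=C_2(\alpha,\beta)$ such that for every integer $r\geq1$ and every $0<\rho\leq1/16$ there is a space $F\subset L^2(\Omega)$ of dimension $2r$ with
\[
f=0\text{ on }Q_{1/8}(x_0)\quad\text{and}\quad\|\Ai f\|_{a,Q_\rho(x_0)}\geq\rho^{C_2r}\|\Ai f\|_a\qquad\text{for all }f\in F.
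\]
\end{lemma}

\begin{proof}
We may assume that $x_0=0$ and $\alpha=1$. We write $Q_R=Q_R(0)$, and $B_R$ for the Euclidean disc of radius $R$ around $0$. Extend $\Ab$ by the identity matrix $\mathbf I$ outside $\Omega$. For a harmonic polynomial $g$ of degree at most $r$, the Lax--Milgram lemma gives $w$ with $\nabla w\in L^2(\R^2)$, unique up to a constant, such that
\[
\ddiv(\Ab\nabla w)=-\ddiv\big((\Ab-\mathbf I)\nabla g\big).
\]
Then $v=g+w$ solves $\ddiv(\Ab\nabla v)=0$ in $\R^2$. It is continuous, and we normalize it by $v(0)=0$. Near infinity, $\partial_zw$ is holomorphic and square integrable, so $\nabla w$ tends to zero. Hence $v\neq0$ unless $g$ is constant, and the functions $v$ form a space of dimension $2r$.

Let $v\neq0$. Let $\tilde v$ be a stream function, so that $\nabla\tilde v$ is the rotation of $\Ab\nabla v$ by $\pi/2$. The map $\Phi=v+\mathrm i\tilde v$ satisfies
\[
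|D\Phi|^2=|\nabla v|^2+|\Ab\nabla v|^2\leq(1+\beta)(\Ab\nabla v)\cdot\nabla v=(1+\beta)\det D\Phi.
\]
It is thus $\mathsf K$-quasiregular with $\mathsf K=1+\beta$, and $\Phi=G\circ\chi$ as above. Near infinity, $\Phi$ is holomorphic and $\mathcal O(|z|^r)$. Hence $\chi$ is conformal there and has a simple pole at infinity. It follows that $G$ is a polynomial of degree at most $r$, with $\operatorname{Re}G(0)=0$.

The coefficients of $G$ satisfy $|G_j|R^j\leq2\sup_{B_R}|\operatorname{Re}G|$ for $j\geq1$ and all $R>0$. By \eqref{eq:qc}, the set $\chi(B_1)$ lies in the closed disc of radius $C_{\mathsf K}$, and $\chi(B_{\rho/2})$ contains the open disc of radius $C_{\mathsf K}^{-1}(\rho/2)^{\mathsf K}$. Since $v=\operatorname{Re}G\circ\chi$, we obtain
\[
0<\sup_{B_1}|v|\leq\rho^{-Cr}\sup_{B_{\rho/2}}|v|\leq C\rho^{-Cr}\|\nabla v\|_{L^2(B_\rho)}.
\]
The last step uses $v(0)=0$, the local boundedness estimate \cite[Theorem~8.17]{GiT01} for $v$ minus its mean on $B_\rho$, and the Poincar\'e inequality.

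Fix $\zeta\in C_c^\infty(Q_{1/2})$ with $\zeta=1$ on $Q_{1/4}$. The Caccioppoli inequality gives $\|\zeta v\|_a\leq C\sup_{B_1}|v|$. So the functions $u=\zeta v$ form a subspace of $H^1_0(\Omega)$ of dimension $2r$, on which $\|u\|_a\leq\rho^{-Cr}\|u\|_{a,Q_\rho}$ after enlarging $C$.

The sources $-\ddiv(\Ab\nabla u)\in H^{-1}(\Omega)$ have compact support in $\Omega$ and vanish on $Q_{1/4}$. Their mollifications lie in $L^2(\Omega)$, vanish on $Q_{1/8}$ for small radii, and converge in $H^{-1}(\Omega)$. The convergence is uniform on the unit sphere of this finite-dimensional space. For a small enough radius, the mollified sources form the required space $F$.
\end{proof}

\subsection{Lower bound for the error of independent level solves}

\begin{theorem}\label{thm:floor}
Let $d\geq2$, let $\Ab$ be symmetric and satisfy \eqref{eq:ellipticity}, and let $M,n,\kappa\geq1$. There is $\varepsilon_0=\varepsilon_0(\Omega,\Ab,M,n,\kappa)>0$ such that every hierarchical system of type $(M,n)$ with $\kappa_\ell\leq\kappa$ for all $\ell$ satisfies
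\[
\sup_{\|f\|_{L^2(\Omega)}=1}\|\Ai f-\check{\mathcal S}_Lf\|_a\geq\varepsilon_0\qquad\text{for all }L.
\]
If $d=2$, it suffices that $\kappa_\ell\leq\kappa H_\ell^{-\gamma}$ for some $0\leq\gamma<2$, and $\varepsilon_0$ then also depends on $\gamma$.
\end{theorem}

\begin{proof}
We may assume that the levels above $L$ are empty. In both cases below, we find $f\neq0$ such that $u=\Ai f$ satisfies
\begin{equation}\label{eq:goal}
\Big\|u-\sum_\ell P_\ell u\Big\|_a\geq\varepsilon_1\|u\|_a.
\end{equation}
The source $f$ lies in one of finitely many finite-dimensional spaces. These spaces and $\varepsilon_1>0$ are independent of the system and of $L$. On them, $\|\Ai f\|_a$ and $\|f\|_{L^2(\Omega)}$ are equivalent norms, so \eqref{eq:goal} proves the theorem.

\emph{The case $d=2$.} For $k\geq4$, apply Lemma~\ref{lem:plane} with $\rho=H_k$ and $r=n(2M+3)^2(k+1)$. At most $r$ functions of the levels $\ell\leq k$ are non-zero on $Q_\rho(x_0)$. Since $\dim F=2r$, there is $0\neq f\in F$ for which $\sum_{\ell\leq k}P_\ell u$ vanishes on $Q_\rho(x_0)$. Lemma~\ref{lem:decay} with $R=1/8$ then gives
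\[
\Big\|u-\sum_\ell P_\ell u\Big\|_{a,Q_\rho(x_0)}\geq\bigg(2^{-C_2rk}-15\sum_{\ell>k}\exp\Big(-\frac{2^{(1-\gamma/2)\ell}}{8(2M+1)\sqrt\kappa}\Big)\bigg)\|u\|_a.
\]
The first term in the bracket is $\exp(-\mathcal O(k^2))$, and the sum decays doubly exponentially in $k$. Fixing $k$ large enough proves \eqref{eq:goal}.

\emph{The case $d\geq3$.} Let $n_2=n(2M+1)^d$. For an integer $J\geq1$, put
\[
r=\big\lceil\sqrt{n_2J}\,\big\rceil,\qquad t=(2M+1)\sqrt\kappa\,J.
\]
Then $t^{-C_1r}=\exp(-\mathcal O(\sqrt J\log J))$ as $J\to\infty$. We can therefore fix $J$ with
\begin{equation}\label{eq:J}
(4\sqrt n+15)\,2^{-J}\leq\tfrac12\,t^{-C_1r}.
\end{equation}
Fix $k\geq J$ for which Lemma~\ref{lem:lebesgue} applies, and call the elements provided by that lemma good. We split the levels into three groups.

For $\ell\leq k-J$, let $(w_j)$ be an $a$-orthonormal basis of $W_\ell$. For $K\in\T_k$, set $\tau_\ell(K)=(\sum_j\|w_j\|_{a,K}^2)^{1/2}$. The Cauchy--Schwarz inequality gives $\|P_\ell u\|_{a,K}\leq\tau_\ell(K)\|u\|_a$ for all $u$. Furthermore,
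\[
\frac1{N_k}\sum_{K\in\T_k}\tau_\ell(K)^2=\frac{\dim W_\ell}{N_k}\leq n\,2^{-(k-\ell)d}\leq n\,4^{-(k-\ell)}.
\]
The mean of $\sum_{\ell\leq k-J}\tau_\ell(K)$ over $K\in\T_k$ is thus at most $2\sqrt n\,2^{-J}$. At least half of the elements are good, so there is a good $K$ with
\begin{equation}\label{eq:coarse}
\sum_{\ell\leq k-J}\|P_\ell u\|_{a,K}\leq4\sqrt n\,2^{-J}\|u\|_a\qquad\text{for all }u\in H^1_0(\Omega).
\end{equation}

The levels $k-J<\ell\leq k$ contain at most $n_2J$ functions that are non-zero on $K$. Since $\dim F_K>r^2\geq n_2J$, there is $0\neq f\in F_K$ such that $u=\Ai f$ satisfies
\begin{equation}\label{eq:middle}
\sum_{k-J<\ell\leq k}P_\ell u=0\qquad\text{on }K.
\end{equation}

For the levels $\ell>k$, Lemma~\ref{lem:decay} with $R=tH_k$ gives
\begin{equation}\label{eq:fine}
\sum_{\ell>k}\|P_\ell u\|_{a,K}\leq15\sum_{j\geq1}e^{-2^jJ}\|u\|_a\leq15\cdot2^{-J}\|u\|_a.
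\end{equation}
Combining \eqref{eq:visible} with \eqref{eq:J}--\eqref{eq:fine} proves \eqref{eq:goal} with $\varepsilon_1=\frac12t^{-C_1r}$.
\end{proof}

\begin{corollary}\label{cor:nogo}
Let $d\geq2$, and let $\Ab$ be symmetric and satisfy \eqref{eq:ellipticity}. There is no Riesz basis of $H^1_0(\Omega)$, of any type $(M,n)$, whose levels are mutually $a$-orthogonal.
\end{corollary}

\begin{proof}
For such a basis, the $\kappa_\ell$ would be bounded and $\sum_{\ell\leq L}P_\ell$ would converge strongly to the identity. Since $\Ai:L^2(\Omega)\to H^1_0(\Omega)$ is compact, $\check{\mathcal S}_L$ would converge to $\Ai$ in norm. This contradicts Theorem~\ref{thm:floor}.
\end{proof}

\begin{remark}
The restriction $d\geq2$ is necessary. On $\Omega=(0,1)$, take for each dyadic interval $T$ a normalized function $\psi$ supported in $T$ with $\Ab\psi'$ constant on each half of $T$. These functions form an $a$-orthonormal basis. The restriction $\gamma<2$ is also necessary. The nodal $\mathcal Q_1$ basis on $\T_L$ is a system with a single non-empty level and $\kappa_L=\mathcal O(H_L^{-2})$, and its error tends to zero as $L\to\infty$.
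\end{remark}

\begin{remark}
The basis of \cite{GMPZ24} with patch order $m$ is of type $(2m+1,1)$. As long as its diagonal blocks remain uniformly well conditioned, the patch order must therefore grow if the levelwise solution is to converge in the operator norm. No other choice of the local sources or of the stabilization can avoid this.
\end{remark}

\subsection{Local bases of the ideal spaces}

We finally return to the spaces \eqref{eq:ideal}. Neither orthogonality nor stability is assumed here.

\begin{theorem}\label{thm:ideal}
Let $d\geq2$, let $\Ab$ be symmetric and satisfy \eqref{eq:ellipticity}, and let $M\geq1$. For all sufficiently large $k$, the space $\mathcal V_k$ has no basis whose members are each supported in some patch $\Nb^M(T)$, $T\in\T_k$. The same holds with the Galerkin solution operator $\mathcal A_h^{-1}$ of $V_h$ in place of $\Ai$, provided that $h$ is small enough depending on $k$ and $\Ab$.
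\end{theorem}

\begin{proof}
Let $r=(4M+1)^d$ and $K\in\T_k$. If a function in $\mathcal V_k$ vanishes on an element, then so does its piecewise constant source, as one sees by testing with a bubble function. The functions in $\mathcal V_k$ that are supported in $\Nb^{2M}(K)$ therefore form a space of dimension at most $r$. If a local basis existed, the restrictions of $\mathcal V_k$ to $K$ would form a space of dimension at most $r$. The same argument applies to $\mathcal A_h^{-1}$ when $h<H_k$.

Let $t\geq2$ be an integer, let $K$ and $F_K$ be as in Lemma~\ref{lem:lebesgue}, and let $u=\Ai f$ with $f\in F_K$. Write $u=Pu+e$, where $P$ is the $a$-orthogonal projection onto $\mathcal V_k$. Then $e$ has mean zero on every element of $\T_k$. Moreover, $a(e,w)=(f,w)$ for all $w\in H^1_0(\Omega)$ with this property.

We use the decay argument of the LOD \cite{MaP14,AHP21}. For $1\leq j\leq t-1$, let $S_j=\Nb^j(K)\setminus\Nb^{j-1}(K)$. Take a cutoff $0\leq\zeta\leq1$ that equals one on $\Nb^{j-1}(K)$, vanishes outside $\Nb^j(K)$, and satisfies $|\nabla\zeta|\leq C/H_k$. Remove the means of $\zeta e$ on the elements in $S_j$ by subtracting scaled bubble functions, and call the result $w$. Then $w=e$ on $\Nb^{j-1}(K)$, and $\|w\|_{a,S_j}\leq C\|e\|_{a,S_j}$ by the Poincar\'e inequality. Since $a(e,w)=(f,w)=0$, we obtain
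\[
\|e\|_{a,\Nb^{j-1}(K)}^2\leq C\|e\|_{a,S_j}^2,\qquad\text{that is,}\qquad\|e\|_{a,\Nb^{j-1}(K)}^2\leq\frac C{1+C}\,\|e\|_{a,\Nb^j(K)}^2.
\]
Iterating gives $\|e\|_{a,K}\leq C\exp(-ct)\|u\|_a$.

Fix $t$ with $C\exp(-ct)<t^{-C_1r}$, and then let $k$ be large. By \eqref{eq:visible}, the map $f\mapsto(Pu)|_K$ is injective on $F_K$. The restrictions of $\mathcal V_k$ to $K$ thus form a space of dimension at least $2r>r$, and no local basis exists. For fixed $k$, the linear maps $g\mapsto(\mathcal A_h^{-1}g)|_K$ on $\mathbb Q^0(\T_k)$ converge to $g\mapsto(\Ai g)|_K$ as $h\to0$. Their rank is therefore also at least $2r$ for small $h$.
\end{proof}

\section{Conclusion}

For every symmetric coefficient satisfying \eqref{eq:ellipticity}, problem \eqref{eq:problem} is equivalent to a well-conditioned, block tridiagonal linear system with boundedly many entries per row, in a hierarchical basis of fixed patch order. The conormal derivatives created by localization need not become smaller as the mesh is refined, because the finer levels can be made to annihilate them. For $d\geq2$, no coefficient admits a block diagonal system of this kind.

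These results are structural. We have not optimized the constants, our bounds for $n$, $M$ and $D$ are large, and we report no computations. The patch order in Theorem~\ref{thm:main} depends on the contrast, and the constant $\varepsilon_0$ in Theorem~\ref{thm:floor} is not explicit. Whether exact sparsity can be achieved with constants of practical size remains open.

\appendix
\section{The reference basis}\label{app:reference}

We prove Lemma~\ref{lem:reference} with a tensor product version of the construction of Dahmen and Stevenson \cite{DaS99}. Let $U_\ell\subset H^1_0(\Omega)$ be the $\mathcal Q_1$ space on $\T_\ell$, with hat functions $\phi_{\ell,x}$ at the interior nodes $x$. Let $R_\ell$ be the $L^2$-projection onto $U_\ell$, and let $R_{-1}=0$. We use the classical multilevel norm equivalence \cite{Osw94,Dah97}
\begin{equation}\label{eq:bpx}
\|\nabla v\|_{L^2(\Omega)}^2\simeq\sum_{\ell\geq0}H_\ell^{-2}\|(R_\ell-R_{\ell-1})v\|_{L^2(\Omega)}^2\qquad\text{for all }v\in H^1_0(\Omega),
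\end{equation}
whose constants depend only on $\Omega$. It suffices to find local, uniformly $L^2$-stable bases of the ranges of $R_\ell-R_{\ell-1}$.

In one dimension, set $\vartheta_x=4\phi_{\ell+1,x}-\phi_{\ell,x}$ for a node $x$ of $\T_\ell$. Direct integration gives $(\vartheta_x,\phi_{\ell,x'})=H_\ell\delta_{xx'}$. In $d$ dimensions, let $\vartheta_x$ be the tensor product of these functions. For interior nodes $x,x'$ of $\T_\ell$, we then have $\vartheta_x\in U_{\ell+1}$ and
\[
\supp\vartheta_x\subset\supp\phi_{\ell,x},\qquad(\vartheta_x,\phi_{\ell,x'})_{L^2(\Omega)}=H_\ell^d\,\delta_{xx'},\qquad\vartheta_x(x')=3^d\,\delta_{xx'}.
\]
For each interior node $y$ of $\T_{\ell+1}$ that is not a node of $\T_\ell$, define
\[
\tilde e_y\coloneqq\phi_{\ell+1,y}-H_\ell^{-d}\sum_x(\phi_{\ell+1,y},\phi_{\ell,x})_{L^2(\Omega)}\,\vartheta_x,
\]
where $x$ runs over the interior nodes of $\T_\ell$. The function $\tilde e_y\in U_{\ell+1}$ is $L^2$-orthogonal to $U_\ell$, uniformly bounded, and supported within distance $4H_{\ell+1}$ of $y$. The coefficients of $v=\sum_y\xi_y\tilde e_y$ are recovered from nodal values by the local formula
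\[
\xi_y=v(y)-3^{-d}\sum_xv(x)\,\vartheta_x(y).
\]
Hence $\|v\|_{L^2(\Omega)}^2\simeq H_{\ell+1}^d\|\bxi\|_2^2$. By a dimension count, the $\tilde e_y$ form a basis of the range of $R_{\ell+1}-R_\ell$.

On level $\ell+1$ we take the functions $H_{\ell+1}^{1-d/2}\tilde e_y$, and on level $0$ the hat functions $\phi_{0,y}$. Each function is attached to the element of its level whose lowest corner is $y$. This is a system of type $(4,1)$. By \eqref{eq:bpx} and \eqref{eq:ellipticity}, it is a Riesz basis of $H^1_0(\Omega)$ in the energy norm. Its levels $0,\dots,\ell$ form a basis of $U_\ell$ with the same bounds, which covers the case $V=V_h$. \qed

\end{document}
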